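# Refuting Dependence Trees with Pairwise Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow–Liu algorithm computes the mutual information of every pair among $d$ variables, keeps a maximum spanning tree, and discards the other weights. A direct check of the fitted tree requires estimation in dimension $d$. We ask what the weights alone can certify about the fit. For trees with at most three leaves, a linear program gives the best possible lower bound on the Kullback–Leibler error, up to a factor $(d-1)^2$. The weight matrices that certify nothing form a polyhedral cone exactly when the tree has at most three leaves or at most five vertices. For trees with seven leaves, it is undecidable whether the weights certify any error. For Rényi weights of order below one, in contrast, a tree model imposes no linear inequality beyond nonnegativity and data processing.

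## 1. Introduction

Dependence trees approximate a multivariate distribution by bivariate marginals. The Chow–Liu (CL) algorithm [1] finds the best such approximation from the matrix of pairwise mutual informations (MI), but even the best tree may fit poorly. Moon, Noshad, Yasaei Sekeh and Hero [2] point out that the total weight of the tree does not reveal this. They test the fit by estimating a divergence between the joint density and its tree approximation. Their parametric rate for this divergence requires more than $d/2$ derivatives, whereas two suffice for the pairwise weights. It is therefore natural to ask how much of the test can be carried out with the full weight matrix alone.

Earlier work describes constraints on exactly Markov distributions. Kawabata and Yeung [3] determined the information structure of Markov chains. Capela et al. [4] used pairwise inequalities beyond data processing to witness that a process is not a chain. The closest result is the recent theorem that every integer polymatroid obeying the Markov constraints of a tree with at most three leaves is linearly representable [5, Theorem 8]. It uses the realizability of three flags, whose history is given in [6, §4]. For unrestricted variables, the closed cone of all joint entropies is not polyhedral [7], and membership in it is undecidable [8].

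We go beyond these results in three ways. First, we treat distributions that are not Markov and bound the error that their weights certify from both sides. Second, we determine all trees for which finitely many linear tests of the weights are complete. Third, we embed every entropy cone in the pairwise weights of a tree with seven leaves. The direct embedding uses one leaf for each subset of the variables. We also show that the Rényi weights used in the experiments of [2] behave very differently.

## 2. Dependence Tree Fit

Let $\mathcal P$ be the class of smooth, strictly positive densities on $[0,1]^d$. Logarithms are in base 2. Write $I(p)=(I_{uv})_{u\ne v}$ for the matrix of Shannon MIs and $\tau(p)=D(p\,\|\prod_u p_u)$ for the total correlation. For a tree $T$ on $[d]$, let $p'_T$ be the $T$-Markov density with the same edge marginals as $p$. Its error is [1]

$$D_T(p)=D(p\,\|\,p'_T)=\tau(p)-\sum_{uv\in T}I_{uv}.\tag{1}$$

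In the notation of [2] with $g=\log$, we have $D_T=-G(p;p')$ and $I_{uv}=-G_{uv}$.

For $d\ge3$ the weights give no upper bound on $D_T$. Appending two independent random strings and their sum to three coordinates increases $\tau$ and changes no weight. They can, however, give a lower bound. Since weights are known only up to estimation error, the best lower bound supported by a nonnegative symmetric matrix $I$ is

$$\Lambda_T(I)=\inf\Big\{\liminf_n D_T(p_n):\ p_n\in\mathcal P,\ I(p_n)\to I\Big\}.$$

The matrices that certify nothing form the closed convex cone

$$\mathcal C(T)=\{I\ge0:\Lambda_T(I)=0\}.$$

## 3. Mutual Information Certificates

A tree with at most three leaves consists of a center $y$ and three possibly empty legs $a_1,\dots,a_l$, $b_1,\dots,b_m$ and $c_1,\dots,c_n$. We number each leg from its leaf inward. Assign to each vertex $u$ a point $\mathbf e_u$ of the grid $\{0,\dots,l\}\times\{0,\dots,m\}\times\{0,\dots,n\}$:

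$$\mathbf e_{a_i}=(i,0,0),\quad \mathbf e_{b_j}=(0,j,0),\quad \mathbf e_{c_k}=(0,0,k),\quad \mathbf e_y=(l,m,n).$$

Let $\mathcal K(T)$ be the cone of matrices

$$J_{uv}=F(\mathbf e_u)+F(\mathbf e_v)-F(\mathbf e_u\vee\mathbf e_v)+\sum_{\sigma\ni u,v}\mu_\sigma .\tag{2}$$

Here $\vee$ is the coordinatewise maximum, and $F$ is nondecreasing and submodular on the grid with $F(0)=0$. The index $\sigma$ runs over segments of a single leg, and $\mu_\sigma\ge0$. The conditions on $F$ need only be checked on unit edges and squares. Thus

$$\Delta_T(I)=\min_{J\in\mathcal K(T)}\|I-J\|_\infty$$

is the value of a linear program with $O(d^3)$ variables and constraints.

**Theorem 1.** *If $T$ has at most three leaves, then every nonnegative symmetric $I$ satisfies*

$$\Delta_T(I)\le\Lambda_T(I)\le(d-1)^2\Delta_T(I).$$

The polyhedrality of $\mathcal C(T)$ for these trees already follows from [5]. Theorem 1 adds a comparison with the actual error of a distribution that is not Markov.

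It also gives a confidence bound for any tree. Suppose that $\|\hat I-I(p)\|_\infty\le\eta$ with probability $1-\gamma$. Restricting to a subtree cannot increase the error, by (4) below. Hence, with the same probability,

$$D_T(p)\ge\Delta_{T'}(\hat I|_{T'})-\eta$$

simultaneously for all trees $T$ and all subtrees $T'\subseteq T$ with at most three leaves. In particular, $T$ may be selected from the same data. If each weight has mean squared error at most $C/N$, Chebyshev's inequality permits $\eta=d\sqrt{C/(\gamma N)}$. Only bivariate estimation is involved.

The next result determines when finitely many linear tests detect everything that the weights can detect.

**Theorem 2.** *The cone $\mathcal C(T)$ is polyhedral if and only if $T$ has at most three leaves or at most five vertices.*

Thus the star with four leaves is the only exception to the three-leaf threshold. With a few more leaves, no algorithm is complete.

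**Theorem 3.** *For every $n$ one can construct a tree $T_n$ with seven leaves and an integer linear map $\phi\mapsto I^\phi$ with the following property. A set function $\phi$ on $[n]$ with $\phi(\emptyset)=0$ is a limit of entropy functions if and only if $I^\phi\in\mathcal C(T_n)$.*

*Consequently, given a nonnegative integer matrix $I$ and a maximum spanning tree $T$ of $I$ with seven leaves, it is undecidable whether $\Lambda_T(I)=0$.*

The proof hides $n$ variables in two nested chains by secret sharing. Each joint entropy is checked by a further chain that collects the required secrets. The main step folds these exponentially many chains into one while forcing them to refer to the same secrets.

Finally, fix $\alpha\in(0,1)$ and take $g(u)=u^\alpha$, as in [2]. The corresponding Rényi weights are

$$I^\alpha_{uv}=-\frac1\alpha\log\int(p_up_v)^\alpha p_{uv}^{1-\alpha}.$$

Call a nonnegative symmetric matrix $\rho$ *monotone* if $\rho_{uv}\le\rho_{u'v'}$ whenever the path from $u$ to $v$ contains $u'$ and $v'$. By data processing, the weights of a $T$-Markov density are monotone.

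**Theorem 4.** *For every tree $T$ and every monotone $\rho$, there are $T$-Markov densities in $\mathcal P$ whose Rényi weights converge to a matrix $\rho^*$ with*

$$\rho_{uv}-\frac{1-\alpha}{\alpha}\log\operatorname{dist}_T(u,v)\le\rho^*_{uv}\le\rho_{uv}.$$

*Hence every linear inequality valid for the Rényi weights of all $T$-Markov densities follows from nonnegativity and data processing.*

The proofs are in the appendices.

## 4. Examples

Three variables never give a certificate. If the CL tree is $1-2-3$, then $I_{13}\le\min(I_{12},I_{23})$. Such weights are produced by one variable shared by all vertices and one variable on each edge. The three-node goodness-of-fit experiments in [2] therefore need more than the Shannon weights.

For the path $1-2-3-4$ and for the star with center $y$ and leaves $a,b,c$, Lemma 6 and submodularity give, respectively,

$$D_T\ge I_{13}+I_{24}-I_{14}-I_{23},\qquad D_T\ge I_{ab}+I_{ac}-I_{bc}-I_{ay}.\tag{3}$$

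The cases $D_T=0$ are classical [9, problems of Chapter 4].

On the path, take edge weights 3, $I_{13}=I_{24}=2$ and $I_{14}=0$. The path is the unique CL tree and all data processing inequalities hold. Nevertheless, (3) certifies one bit of error. This is exact: place independent variables of entropies $2,1,1,1,2$ on the vertex sets $123,\,234,\,24,\,12,\,34$. By Theorem 4, every multiple of the same matrix is within a fixed distance of the Rényi weights of a Markov chain.

## 5. Conclusion

The weights discarded by the CL algorithm can certify that its tree is wrong. We determined the best certificate up to a polynomial factor for three leaves, classified the trees admitting a finite linear test, and proved undecidability for seven leaves. We have not settled decidability for four, five or six leaves, nor the optimal factor in Theorem 1.

## A. Entropy Functions

Let $\bar\Gamma_E$ be the closure of the set of entropy functions of finite-valued variables indexed by $E$. For $h\in\bar\Gamma_E$ we use the usual notation $h(A\mid B)$ and $h(A;B\mid C)$. We define $I(h)$, $\tau(h)$ and $D_T(h)$ as for distributions. Write $A\preceq B$ if $h(A\mid B)=0$, and $A\equiv B$ if also $B\preceq A$.

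We use the following known results.

- **(F1)** $\bar\Gamma_E$ is a convex cone [10]. Hence it is closed under conditioning and contains the rank functions of subspace families over finite fields.
- **(F2)** If $h\in\bar\Gamma_E$, then so is $S\mapsto h(S)-\sum_{u\in S}h(u\mid E\setminus u)$ [11]. This function is *tight*: each element is determined by the others.
- **(F3)** Every extreme ray of the polymatroid cone on four elements is linearly representable, apart from six Vámos rays [12]. A Vámos ray has value 2 on singletons, 4 on one pair and 3 on the other pairs.
- **(F4)** On $\bar\Gamma_{[4]}$ put
$$\beta=h(2;3\mid4)+h(3;4\mid2),\qquad \square=h(3;4\mid1)+h(3;4\mid2)+h(1;2)-h(3;4).$$
Then $\beta=0$ implies $\square\ge0$ [7], [13, Corollary 1].
- **(F5)** Every $h\in\bar\Gamma_E$ is a limit of functions $H(\cdot)/c$, with $c\to\infty$, of the following kind [14]. The sample point is uniform on a finite set $\Omega$ with a transitive group action. The variables are invariant partitions that jointly determine the point. One may take a type class under permutations of coordinates.
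- **(F6)** For finite-valued $(Z,U)$ one can write $U=u(Z,\Theta)$, where $\Theta$ is finite-valued and independent of $Z$, and $H(U\mid\Theta)\le I(Z;U)+\log(I(Z;U)+1)+4$ [15].
- **(F7)** Given $n$ and an integer set function on $[n]$, membership in $\bar\Gamma_{[n]}$ is undecidable [8, Theorem 1].

**Lemma 5.** *We have $\Lambda_T(I)=\min\{D_T(h):h\in\bar\Gamma_{[d]},\ I(h)=I\}$, and a tight $h$ attains the minimum.*

*Proof.* The quantities $I_{uv}$ and $\tau$ converge under successively finer quantization. Conversely, a finite distribution can be perturbed to be positive and written as a piecewise constant density. This density is an almost everywhere limit of smooth densities bounded uniformly above and away from zero, so the same quantities converge. Thus densities and entropy functions give the same closure of pairs $(I,D_T)$.

The operation in (F2) preserves $I$ and $D_T$. A tight function satisfies $h(u)=h(u;[d]\setminus u)\le\tau(h)$, so compactness gives the minimum. The feasible set is nonempty: place an independent shared variable on each pair of vertices. ∎

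In particular, $\Lambda_T$ is convex, homogeneous and lower semicontinuous.

For $u\neq v$, let $T_{uv}$ be the set of vertices whose path to $v$ contains $u$. Put $J_{uv}(h)=h(T_{uv};T_{vu})$.

**Lemma 6.** *Every $h\in\bar\Gamma_{[d]}$ satisfies $0\le J_{uv}(h)-I_{uv}(h)\le D_T(h)$.*

*Proof.* Order the vertices so that each $w$ after the first has exactly one earlier neighbor $w^-$. The chain rule gives

$$D_T(h)=\sum_w h(w;\text{earlier vertices}\mid w^-).\tag{4}$$

List first the path from $u$ to $v$, then the rest of $T_{vu}$, then the rest of $T_{uv}$, and then all other vertices.

In the second group, the term of $w$ is at least $h(w;u\mid\text{earlier vertices of }T_{vu})$. In the third, it is at least $h(w;T_{vu}\mid\text{earlier vertices of }T_{uv})$. These nonnegative bounds sum to

$$h(T_{vu};u\mid v)+h(T_{uv};T_{vu}\mid u)=J_{uv}-I_{uv}.\qquad∎$$

Root $T$ at $y$. Call $I$ *nested* if $I_{uv}=I_{uy}$ whenever $v$ is the parent of $u$.

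**Lemma 7.** *A nested $I$ lies in $\mathcal C(T)$ if and only if some $h\in\bar\Gamma_{[d]\setminus y}$ has $h(u)=I_{uy}$ and $h(u;v)=I_{uv}$ for all distinct $u,v\ne y$.*

*Proof.* Given such an $h$, let $y$ be the tuple of all variables. Then $\tau=\sum_{u\ne y}h(u)$, which is the weight of $T$. So $D_T=0$.

Conversely, take a tight $h$ with $I(h)=I$ and $D_T(h)=0$. We prove $h(u)=I_{uy}$ by induction from the leaves. Let $v$ be the parent of $u$. By induction, $y$ determines the proper descendants of $u$. Tightness and Lemma 6 give

$$h(u)=h(u;T_{vu})\le J_{uv}=I_{uv}=I_{uy}\le h(u).\qquad∎$$

## B. Proof of the Three-Leaf Bounds

**Lower bound.** By Lemmas 5 and 6, it suffices to show that $J(h)\in\mathcal K(T)$ for every $h\in\bar\Gamma_{[d]}$.

Let $A_i=\{a_1,\dots,a_i\}$, and define $B_j$ and $C_k$ likewise. With complements taken in $[d]$, put

$$F(i,j,k)=h(A_iB_jC_k)-h(A_i\mid A_l^c)-h(B_j\mid B_m^c)-h(C_k\mid C_n^c).$$

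The first term is submodular and each other term depends on one coordinate. Thus $F$ is submodular. Its increment in $i$ is

$$h(a_i\mid A_{i-1}B_jC_k)-h(a_i\mid A_{i-1}A_l^c)\ge0,$$

and the other coordinates are symmetric.

We have $F(i,0,0)=h(A_i;A_l^c)=J_{a_iy}$. Also, $F(i,0,0)+F(0,j,0)-F(i,j,0)=h(A_i;B_j)=J_{a_ib_j}$. This proves (2) for pairs that are not in one leg.

For the segment from $a_s$ to $a_t$, $s<t$, set $\mu_{[s,t]}=h(a_s;a_t\mid A_{s-1}A_t^c)\ge0$. For $i<j$, the chain rule gives

$$\sum_{s\le i,\ t\ge j}\mu_{[s,t]}=h(A_i;A_{j-1}^c)-h(A_i;A_l^c)=J_{a_ia_j}-F(i,0,0).$$

This is (2) within a leg.

**Upper bound.** We need the realizability of three chains. It is known [5, 6], and we include a short proof in the form required.

**Lemma 8.** *If $F$ in (2) is integer-valued, then over any field there are increasing chains of subspaces with $F(i,j,k)=\dim(\mathsf A_i+\mathsf B_j+\mathsf C_k)$.*

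*Proof.* Put $\rho_k(i,j)=F(l,m,n)-F(i,j,k)$, extended by zero for $i>l$ or $j>m$. Each $\rho=\rho_k$ is supermodular:

$$\nu(i,j):=\rho(i,j)-\rho(i+1,j)-\rho(i,j+1)+\rho(i+1,j+1)\ge0.$$

For $\rho_0$, take $\nu(x)$ basis vectors labelled $x=(x_1,x_2)$. Let $\mathsf A_i$ be spanned by those with $x_1<i$, and $\mathsf B_j$ by those with $x_2<j$. Then $\mathsf A_i+\mathsf B_j$ has codimension $\rho_0(i,j)$. Any two chains of subspaces have a common adapted basis, so this description remains available after taking quotients.

Pass from $\rho_k$ to $\rho_{k+1}$ through the functions $\max(\rho_k-s,\rho_{k+1})$, $s=0,1,\dots$. The difference $\rho_k-\rho_{k+1}$ is nonincreasing. Hence these functions are supermodular, and each step subtracts the indicator of a down-set.

At each maximal point $x$ of that down-set, the step lowers $\nu(x)$ by one. So a basis vector labelled $x$ exists. Add up one such vector for each maximal point. The sum lies outside $\mathsf A_i+\mathsf B_j$ exactly on the down-set, and factoring it out performs the step. Let $\mathsf C_k$ be the total kernel on reaching $\rho_k$. ∎

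We claim that for $J\in\mathcal K(T)$ and $t\ge0$,

$$\Lambda_T\big((J-t)_+\big)\le(d-1)t,\tag{5}$$

where the operations are entrywise. By homogeneity and lower semicontinuity, we may assume that $F$, $\mu$ and $t/2$ are integral.

Place the subspaces of Lemma 8 on the legs and their sum at $y$. For each segment $\sigma$, add a new direct summand of dimension $\mu_\sigma$ to all its vertices. The resulting subspaces $\mathsf X_u$ have weights $J$. They have $D_T=0$, because the nested part and each segment contribute equally to the two terms of (1).

Now intersect each $\mathsf X_u$ with the kernels of $t/2$ linear forms of its own. Over a large finite field, a generic choice gives pairwise intersections of dimension $(J_{uv}-t)_+$. The total correlation is the dimension of the kernel of $\bigoplus_u\mathsf X_u\to\sum_u\mathsf X_u$, so it does not increase. The tree weight falls by at most $(d-1)t$. This proves (5).

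Take $t=\Delta_T(I)$ and an optimal $J$. The entries of $I-(J-t)_+$ lie in $[0,2t]$. Supply each entry by an independent variable shared by the corresponding pair. This leaves $D_T$ unchanged for an edge and adds at most $2t$ for a non-edge. Therefore

$$\Lambda_T(I)\le(d-1)t+2t\binom{d-1}{2}=(d-1)^2t.\qquad∎$$

## C. Proof of the Classification

For at most three leaves, Theorem 1 gives $\mathcal C(T)=\mathcal K(T)$.

The only other tree with at most five vertices is the four-leaf star. Rooted at its center, every matrix is nested. By Lemma 7, its cone is linearly equivalent to the projection of $\bar\Gamma_{[4]}$ onto singletons and pairs. For independent fair bits $\xi_1,\dots,\xi_4$, the variables

$$(\xi_1,\xi_2),\quad(\xi_3,\xi_4),\quad(\xi_1,\xi_3),\quad(\xi_1,\xi_4)$$

have the same projection as a Vámos ray. By (F3), the projection of $\bar\Gamma_{[4]}$ equals that of the polymatroid cone, so it is polyhedral.

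Now suppose that $T$ has at least four leaves and at least six vertices. We choose four leaves $1,2,3,4$, a further vertex $5$, and a distinct root $y$, so that neither 1 nor 2 descends from 5. If there is a fifth leaf, use it and any internal root. Otherwise some edge joins two internal vertices, and one side of it contains at most two leaves. Call the endpoint on that side 5 and the other endpoint $y$. Choose 1 and 2 on the side of $y$.

Let $\mathcal S$ be the linear section of $\mathcal C(T)$ consisting of nested matrices with

$$I_{35}=I_{3y},\qquad I_{45}=I_{4y},\qquad I_{5y}=I_{3y}+I_{4y}-I_{34}.$$

For the function $h$ in Lemma 7, these equations say that $5\equiv(3,4)$. Thus

$$h(3;4\mid i)=I_{34}+I_{i5}-I_{i3}-I_{i4}\quad(i=1,2),\qquad h(2;3\mid4)=I_{25}-I_{24}.$$

So $\beta$ and $\square$ from (F4) are linear functions on $\mathcal S$. If $\mathcal C(T)$ were polyhedral, $\mathcal S$ would have finitely many generators, each with $\beta>0$ or $\square\ge0$. Then $\square+\lambda\beta\ge0$ would hold on $\mathcal S$ for some finite $\lambda$.

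Any finite-valued $X_1,\dots,X_4$ give a point of $\mathcal S$. Put $X_5=(X_3,X_4)$, and give each vertex the tuple of the labelled variables in its subtree. The inequality would therefore hold for all finite-valued variables and, by quantization, for nondegenerate Gaussian ones.

It is known that no such $\lambda$ exists [7, 13]. For a direct check, let $X_1,X_2,Z,Z'$ be independent standard normals and put

$$X_3=X_1-Z+Z'+\epsilon X_2,\qquad X_4=X_2+\epsilon(X_1+Z).$$

Then $X_3$ and $X_4$ are independent given $X_1$, and also given $X_2$. Hence $\square=-I_{34}$ and $\beta=I_{23}-I_{34}$. The squared correlations of the pairs $23$ and $34$ are

$$\frac{\epsilon^2}{3+\epsilon^2}\qquad\text{and}\qquad\frac{\epsilon^2}{(3+\epsilon^2)(1+2\epsilon^2)}.$$

So $-\square$ has order $\epsilon^2$ while $\beta=O(\epsilon^4)$, a contradiction. ∎

## D. Proof of Undecidability

### D.1. Checking one subset with one chain

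Put $\kappa=\phi([n])$. Introduce symbols $x_m,k_m,e_m$ for $m\in[n]$, representing a secret, a key and a ciphertext. On sets of symbols define

$$\psi(x_S\cup k_{S'}\cup e_{S''})=\kappa\,|S'\cup S''|+\phi\big(S\cup(S'\cap S'')\big).\tag{6}$$

If $\phi\in\bar\Gamma$, then $\psi\in\bar\Gamma$. To see this, use (F5) and code each $x_m$ in $\mathbb Z_{|\Omega|}$. Take independent uniform keys and set $e_m=x_m+k_m$.

Let $\mathcal R$ consist of the set $V$ of all symbols and the sets

$$W=x_{[n]},\qquad A_m=\{k_1,\dots,k_m\},\qquad B_m=\{e_m,\dots,e_n\}.$$

For each $S\subseteq[n]$ form the chain

$$\emptyset=L^S_0\subseteq K^S_1\subseteq L^S_1\subseteq\dots\subseteq K^S_n\subseteq L^S_n\subseteq V,$$

where $K^S_m=A_m\cup x_{S\cap[m-1]}$ and $L^S_m=A_m\cup x_{S\cap[m]}$. Form one more chain from $\emptyset$ to $V$ through the sets $L^*_m=A_m\cup W$. Enumerate these chains as $\mathcal L_1,\dots,\mathcal L_r$, with $r=2^n+1$.

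We now regard each member of $\mathcal R$ and each position in each chain as a single variable.

**Lemma 9.** *Suppose that $f\in\bar\Gamma$ on these variables agrees with $\psi$ on all singletons and pairs from $\mathcal R\cup\mathcal L_t$, for every $t$. Then $\phi\in\bar\Gamma_{[n]}$.*

*Proof.* Within $\mathcal R\cup\mathcal L_t$, the pair values show that inclusion implies $\preceq$. They also show that a member which is the union of two others is equivalent to that pair. In particular,

$$K^S_m\equiv L^S_{m-1}A_m,\qquad f(A_mWB_m)=f(L^*_mB_m)=f(V)=(n+1)\kappa.$$

Let $m\in S$, and abbreviate $K=K^S_m$ and $L=L^S_m$. By (6), $f(LW)=f(KW)$ and $f(LB_m)=f(KB_m)$. Hence

$$L\preceq KW,\qquad L\preceq KB_m.\tag{7}$$

With $s=\phi(S\cap[m])$, we also have

$$f(W;B_m\mid L)=(m+1)\kappa+(n\kappa+s)-(m\kappa+s)-(n+1)\kappa=0.\tag{8}$$

Set $Y_m=L_m^{\{m\}}$. The case $S=\{m\}$ gives

$$A_m\preceq Y_m,\qquad Y_m\preceq A_mW,\qquad Y_m\preceq A_mB_m,\qquad f(W;B_m\mid Y_m)=0.$$

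We show by induction on $m$ that $L^S_m\equiv A_mY_{S\cap[m]}$. The induction hypothesis gives $K\equiv A_mY_{S\cap[m-1]}\preceq A_mW$. If $m\notin S$, then $L\equiv K$ and we are done.

If $m\in S$, both $LW$ and $LB_m$ determine $Y_m$. So (8) gives $Y_m\preceq L$. In the other direction, $Y_mW$ determines $K$ and $L$. By (7),

$$f(L\mid KY_m)=f(L;B_m\mid KY_m)\le f(W;B_m\mid Y_m)=0.$$

Thus $L\equiv KY_m$, which completes the induction.

Finally, $f(Y_S\mid A_n)=f(L_n^S)-f(A_n)=\phi(S)$ for every $S$. Apply (F1). ∎

### D.2. Folding the chains

Take $r+1$ copies of the symbols, and write $Y^t$ for copy $t$ of a set $Y$. Add symbols $z_1,\dots,z_r$, which will identify consecutive copies. Put

$$Y^\circ=Y^{r+1},\qquad \bar Y=\bigcup_{t\le r+1}Y^t,\qquad P_t=\bigcup_{j<t}V^j,\qquad Q_t=\{z_t,\dots,z_r\}.$$

The tree $T_n$ has a center $y$ and seven legs. From the leaf inward, their vertices are labelled by the following increasing sets.

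1. $P_t\cup L^t$, for $t=1,\dots,r$ and $L\in\mathcal L_t$, in lexicographic order.
2. $Q_t$, for $t=r+1,\dots,1$.
3. $Q_t\cup W^\circ$, for $t=r+1,\dots,1$.
4. $A_1^\circ,\dots,A_n^\circ$, followed by $Q_t\cup V^\circ$ for $t=r+1,\dots,1$.
5. $B_n^\circ,\dots,B_1^\circ$.
6. $\bar A_1,\dots,\bar A_n$.
7. $\bar B_n,\dots,\bar B_1$.

Let $v=\psi(V)$. Every union of labels has the form $Q_t\cup\bigcup_j(Y_j)^j$, with $t\le r+1$ and $Y_j\subseteq V$. Assign it the value

$$\Psi=(r+1-t)v+\sum_{j<t}\psi(Y_j)+\psi\Big(\bigcup_{j\ge t}Y_j\Big).\tag{9}$$

Define $I^\phi_{uy}=\Psi(u)$ and $I^\phi_{uw}=\Psi(u)+\Psi(w)-\Psi(u\cup w)$. This matrix is nested and is an integer linear function of $\phi$.

### D.3. If $\phi\in\bar\Gamma$, then $I^\phi\in\mathcal C(T_n)$

Apply (F5) to $\psi$, and let $M=|\Omega|$. There are group elements $g_1,\dots,g_M$ such that

$$H(g_z\omega\mid\omega)\ge\log M-1\tag{10}$$

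for independent uniform $z\in[M]$ and $\omega\in\Omega$. Indeed, for independent uniform group elements, the collision probability of $g_z\omega$ given $\omega$ has expectation at most $2/M$. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives (10) for some choice.

Take independent uniform $\omega_{r+1},z_1,\dots,z_r$, and set $\omega_t=g_{z_t}\omega_{t+1}$. Evaluate copy $t$ of each symbol at $\omega_t$. Each $\omega_t$ is uniform. By (10) and the chain rule, the blocks

$$\omega_1,\ \dots,\ \omega_{t-1},\ (Q_t,\omega_{r+1})$$

have total correlation at most $r$. The same bound holds for any functions of the separate blocks.

The partitions are invariant. So, given $Q_t$, the copies $t,\dots,r+1$ of any symbol determine one another. It follows that the entropy of each union of labels is $c\Psi+o(c)$. Lemma 7 gives $I^\phi\in\mathcal C(T_n)$.

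### D.4. If $I^\phi\in\mathcal C(T_n)$, then $\phi\in\bar\Gamma$

Lemma 7 gives $h\in\bar\Gamma$ on the labels that agrees with $\Psi$ on singletons and pairs. As before, inclusion implies $\preceq$, and a label that is the union of two labels is equivalent to that pair.

Fix $t\le r$ and put $U_t=(P_t,Q_t)$. For $L\in\mathcal L_t$ write $\hat L=P_t\cup L^t$. We claim that

$$h(U_t;V^\circ)=0,\qquad h(\hat L\mid U_t)=\psi(L),\qquad h(\hat LR^\circ\mid U_t)=\psi(L\cup R)\quad(R\in\mathcal R).\tag{11}$$

Pairs from legs 1 and 2 give $h(U_t)=rv$ and the second identity. Pairs from legs 1 and 3, and from legs 1 and 4, give the third identity for $R=W$ and $R=V$. Taking $L=\emptyset$ and $R=V$ then gives the first.

It remains to treat $R=A_m$ and $R=B_m$. Put $a=\psi(R)$. By (9), $h(\bar R)=(r+1)a$ and

$$h(Q_t\mid\bar R)=(r+1-t)(v-a),\qquad h(\hat L\mid\bar R)=(t-1)(v-a)+\psi(L\cup R)-a.$$

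Adding these three values and subtracting $h(U_t)=rv$ gives

$$h(\hat L\bar R\mid U_t)\le\psi(L\cup R).$$

For the reverse inequality, note that $h(\hat V\mid\hat L\bar R)=h(\hat V\bar R)-h(\hat L\bar R)=v-\psi(L\cup R)$. Hence

$$v=h(\hat V\mid U_t)\le h(\hat L\bar R\mid U_t)+v-\psi(L\cup R).$$

So $h(\hat L\bar R\mid U_t)=\psi(L\cup R)$. For $L=\emptyset$ this says $h(\bar R\mid U_t)=a$. The first identity in (11) gives $h(R^\circ\mid U_t)=a$ as well. Since $R^\circ\preceq\bar R$, the two are equivalent given $U_t$. This proves (11).

Thus each chain $\mathcal L_t$, together with the common variables $R^\circ$, has the values required by Lemma 9 after conditioning on its own $U_t$. We now replace these different conditionings by a common one.

Choose finite-valued variables with entropies $ch+o(c)$, where $c\to\infty$. Let $Z=(R^\circ)_{R\in\mathcal R}$ and $N_t=(\hat L)_{L\in\mathcal L_t}$. Since $Z\equiv V^\circ$ under $h$, (11) gives $I(Z;U_t)=o(c)$. By (F6), we can write $U_t=u_t(Z,\Theta_t)$ with $H(U_t\mid\Theta_t)=o(c)$.

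Build a new joint law as follows. Take $Z,\Theta_1,\dots,\Theta_r$ independent, and set $U_t=u_t(Z,\Theta_t)$. Independently for each $t$, draw $N_t$ from its original conditional law given $(Z,U_t)$. Each triple $(Z,U_t,N_t)$ keeps its law.

Let $\Theta=(\Theta_1,\dots,\Theta_r)$, and let $Y$ be any subfamily of $(Z,N_t)$. Then $H(Y\mid\Theta)=H(Y\mid\Theta_t)$, and

$$0\le H(Y\mid\Theta_t)-H(Y\mid U_t\Theta_t)\le H(U_t\mid\Theta_t),$$

$$0\le H(Y\mid U_t)-H(Y\mid U_t\Theta_t)\le I(Z;\Theta_t\mid U_t)\le I(Z;U_t\Theta_t)=H(U_t\mid\Theta_t).$$

Therefore $H(Y\mid\Theta)=H(Y\mid U_t)+o(c)$. By (F1), a subsequential limit of $H(\cdot\mid\Theta)/c$ lies in $\bar\Gamma$. It satisfies the hypothesis of Lemma 9, so $\phi\in\bar\Gamma_{[n]}$.

Undecidability now follows from (F7). If $I^\phi$ has a negative entry, it is not in $\mathcal C(T_n)$. The same holds if $T_n$ is not a maximum spanning tree, by (1) applied to a heavier tree. Both conditions can be checked beforehand, so the restriction in Theorem 3 loses nothing. ∎

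## E. Proof of the Rényi Result

For each path $\pi$ with distinct endpoints $u,v$, put $\epsilon_\pi=2^{-\alpha\rho_{uv}/(1-\alpha)}$. Monotonicity says that $\epsilon_\pi$ does not decrease when $\pi$ is extended.

Each vertex stores one symbol from $[M]$ for every path containing it. Give the root independent uniform symbols. On each edge $e$, draw an independent hidden variable $\xi_e$, uniform on $[0,1]$. The child copies the parent's symbol for a path $\pi\ni e$ if $\xi_e>\epsilon_\pi$. All its other symbols are fresh and uniform. The resulting law is $T$-Markov.

Fix $u,v$, with connecting path $\pi$ of length $\ell$. No symbol is copied along the whole of $\pi$ exactly when $\min_{e\in\pi}\xi_e\le\epsilon_\pi$. This event has probability

$$q=1-(1-\epsilon_\pi)^\ell\in[\epsilon_\pi,\ell\epsilon_\pi].$$

On this event the two lists are independent and uniform. Otherwise they agree in the symbol of some path.

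The set of pairs of lists with such an agreement has product measure at most $d^2/M$. Outside it, $p_{uv}=q\,p_up_v$. By Hölder's inequality, the set itself contributes at most $(d^2/M)^\alpha$ to the Rényi integral. Hence

$$I^\alpha_{uv}\longrightarrow-\frac{1-\alpha}{\alpha}\log q\qquad(M\to\infty),$$

and the bounds on $q$ give the stated inequalities.

To obtain densities in $\mathcal P$, make each transition kernel positive, write it as a step function, and smooth it as in Lemma 5. This preserves the Markov factorization and changes the weights arbitrarily little.

Finally, apply the construction to $s\rho$, divide by $s$, and let $s\to\infty$. Every valid linear inequality must then hold for every monotone $\rho$. ∎
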